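# Lower bounds and optimal barrier functions for path-following with full Newton steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the logarithmic barrier, the first Newton step typically becomes infeasible when the parameter is cut by more than one half. We study how much other barrier functions can gain. Consider any sequence of smooth barriers with positive definite Hessians on a convex body, chosen independently of the objective. Suppose that, for every linear objective, the full Newton step for each level is feasible when started at the minimizer of the preceding level. We prove that the largest error $\varepsilon_k$ at level $k$, over objectives of norm at most one, satisfies $\sum 2^k\varepsilon_k=\infty$. The logarithm attains the rate $1/2$.

Information on the multipliers permits a limited improvement. We apply the one-step algorithm of Al-Mutairi, Grossmann and Vu Kim Tuan, with the barriers of their class, to nondegenerate, strongly convex, linearly constrained problems. The infimum of the reduction factors which guarantee local convergence is $(1-1/\kappa)^\kappa$ for positive multipliers in $[1,\kappa]$. It is $1/e$ for $[1,\infty)$, and $1/2$ if the multipliers are unrestricted. Finally, we give a single quadratic program with $m$ constraints on which feasible Newton steps from the minimizers cannot beat the rate $1/e$ during the first $m/8$ levels. This holds even if every level has its own convex generating function, common to all constraints and fitted to the problem.

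**AMS Subject Classifications:** 49M15, 90C25, 90C51, 90C60

**Key words:** barrier methods, Newton's method, path-following, parameter selection, lower bounds

## 1 Introduction

A barrier method replaces a constrained problem by a sequence of unconstrained ones (cf. Fiacco/McCormick [4]). In its path-following form only a few Newton steps are spent on each of them. The speed is then governed by the factor $\nu$ in the parameter update $s_{k+1}=\nu s_k$.

Al-Mutairi/Grossmann/Vu Kim Tuan [1] analyzed a class of barriers and penalties defined by a convex generating function. For nondegenerate problems they showed that one full Newton step per level suffices if $\nu$ is close enough to one. Grossmann/Zadlo [6] extended this to nonlinear constraints. The bound on $\nu$ in [1] involves several problem-dependent constants. It does not tell how small $\nu$ can be, or which generating function is best.

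For the logarithm there is a well-known obstruction, due to M. Wright [12] (see also [3], [5]). The first Newton step after an update multiplies the active slacks by about $2-1/\nu$, so it is infeasible for $\nu<1/2$. The usual remedies alter this step (cf. [3], [5], [13]). Other barriers have been studied through upper complexity bounds, for example self-concordant ones in [10] and inverse ones in [8]. Hildebrand [9] optimized the Newton step length for self-concordant functions. We know of no earlier result that optimizes the reduction factor over the barrier functions themselves.

The present paper solves this optimization problem in three settings.

- Theorem 1 extends Wright's obstruction to arbitrary objective-independent sequences of barriers on a convex body, with the error measured uniformly over bounded linear objectives. The barriers need not be separable, self-concordant, or multiples of one another. The proof rests on the fact that the end points of the Newton steps form a gradient field in dual coordinates.
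- Theorem 2 gives the best factor for the algorithm and the barriers of [1] when a range for the multipliers is known. For bounded ranges away from zero, explicit barriers beat the logarithm.
- Theorem 3 gives one problem on which even barriers fitted to it, with one convex generating function per level, cannot beat $1/e$ over a number of levels proportional to the dimension.

The lower bounds in Theorems 1 and 2 use only the feasibility of a primal Newton step started on the path. Any convergence theorem that guarantees feasible steps in a neighborhood of the path must provide this, however many steps it spends per level. Theorem 3 also admits starting points in a wide neighborhood. The bounds do not cover extrapolated or primal-dual steps, or iterations that avoid these starting points. They fail for exterior penalties (Remark 5).

As in [1], the basic problem is

$$f(x)\to\min\quad\text{subject to}\quad x\in G:=\{x\in\mathbb R^n: a_i^Tx\le b_i,\ i=1,\dots,m\},\tag{1.1}$$

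with $f$ strongly convex and twice continuously differentiable. We write $G^0$ for the interior of $G$, $x^*$ for the solution and $I_0$ for the set of constraints active at $x^*$. The problem is called *regular* if the vectors $a_i$, $i\in I_0$, are linearly independent and

$$\nabla f(x^*)+\sum_{i\in I_0}y_i^*a_i=0\quad\text{with}\quad y_i^*>0,\ i\in I_0.\tag{1.2}$$

## 2 Some basic properties of barrier functions

The auxiliary objective in [1] is $f(x)+\sum_i\varphi(a_i^Tx-b_i,s)$, where $\partial_r\varphi(r,s)=\psi(r/s)$. We work with slacks and put $h(t):=\psi(-t)$. For barrier methods the assumptions of [1] then read as follows.

1. $h:(0,\infty)\to[0,\infty)$ is convex, nonincreasing and continuously differentiable, with $h(0+)=\infty$ and $h(\infty)=0$.
2. The limit $\ell:=\lim_{t\to\infty}t^2|h'(t)|$ exists and is finite.
3. On each interval $[t_0,\infty)$, $t_0>0$, the derivative $h'$ is a Lipschitz function of $1/t$.

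Let $\mathcal H$ be the class defined by 1–3, and $\mathcal H_0$ the larger class defined by 1 alone. The logarithmic barrier has $h(t)=1/t$, and the $p$-th power barrier has $h(t)=t^{-p-1}$. Our estimates use the intercept of the tangent,

$$\hat h(t):=h(t)-th'(t).$$

Every $h\in\mathcal H_0$ has the following properties.

**a)** *The inverse $h^{-1}(y)$ is well defined and continuous for $y>0$.*

Indeed, convexity and $h(\infty)=0$ give $h'<0$ wherever $h>0$. Where $h=0$ we have $h'=\hat h=0$.

**b)** *The function $\hat h$ is nonnegative and nonincreasing, and*

$$\Big(\frac{h(t)}t\Big)'=-\frac{\hat h(t)}{t^2},\qquad h(t)=\int_0^1\hat h(t/v)\,dv.\tag{2.1}$$

For $t_1<t_2$, convexity yields $\hat h(t_1)-\hat h(t_2)\ge t_1(h'(t_2)-h'(t_1))\ge0$. The first identity is immediate, and integrating it over $[t,\infty)$ gives the second. This is a classical representation of convex decreasing functions (cf. [11]).

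**c)** *Under assumption 2, $th(t)\to\ell$ and $t\hat h(t)\to2\ell$ as $t\to\infty$.*

This follows from $h(t)=\int_t^\infty|h'|$.

**d)** *Consider the problem*

$$\tfrac12(x+y)^2\to\min\quad\text{subject to}\quad x\ge0,\tag{2.2}$$

*which is regular with multiplier $y>0$. Add a barrier term with derivative $-h$. Then the Newton step from $x>0$ leads to*

$$\tilde x=x-\frac{x+y-h(x)}{1+|h'(x)|}=\frac{\hat h(x)-y}{1+|h'(x)|}.\tag{2.3}$$

Next we turn to barriers without any separable structure. Until the end of Section 3, $G\subset\mathbb R^n$ is any compact convex set with nonempty interior $G^0$. A *barrier* is a function $\Phi\in C^2(G^0)$ which has a positive definite Hessian everywhere and tends to $+\infty$ at the boundary. Its gradient is a diffeomorphism of $G^0$ onto $\mathbb R^n$. The inverse $X:=(\nabla\Phi)^{-1}$ satisfies $X'(p)=\nabla^2\Phi(X(p))^{-1}$, and $X(-c)$ minimizes $c^Tx+\Phi(x)$.

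We place the origin in $G^0$ and normalize every barrier by $\Phi(0)=0$. The support function $\sigma(p):=\max_{z\in G}p^Tz$ then satisfies

$$r_0\|p\|\le\sigma(p)\le r_1\|p\|$$

with constants $r_0,r_1>0$. The largest error of the barrier problem over objectives of norm at most one is

$$\varepsilon(\Phi):=\max_{\|c\|\le1}\Big(c^TX(-c)-\min_{z\in G}c^Tz\Big)=\max_{\|p\|\le1}\big(\sigma(p)-p^TX(p)\big).$$

For $\tau\in(0,1)$ let $G_\tau:=(1-\tau)G$. A small error forces the barrier to be flat on these sets.

**Lemma 1** *If $\varepsilon:=\varepsilon(\Phi)<r_0\tau$, then*

$$\|\nabla\Phi(x)\|<1\quad\text{and}\quad\Phi(x)\le\varepsilon\ln(1/\tau)\qquad\forall x\in G_\tau.$$

*Moreover, $\sigma(-\nabla\Phi(0))\le r_1\varepsilon/r_0$.*

**Proof:** Suppose that $q:=\nabla\Phi(x)$ has norm at least one for some $x\in G_\tau$, and put $p:=q/\|q\|$. The function $\lambda\mapsto p^TX(\lambda p)$ is increasing. Hence $p^TX(p)\le p^Tx\le(1-\tau)\sigma(p)$, which gives $\varepsilon\ge r_0\tau$, a contradiction.

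By the definition of $\varepsilon$ we therefore have

$$\sigma(\nabla\Phi(x))-\nabla\Phi(x)^Tx\le\varepsilon\qquad\forall x\in G_\tau.$$

At $x=0$ this yields $r_0\|\nabla\Phi(0)\|\le\varepsilon$, and the last assertion follows. For $z\in G$ and $0\le t\le1-\tau$ it yields

$$(1-t)\frac{d}{dt}\Phi(tz)=\nabla\Phi(tz)^T(z-tz)\le\varepsilon.$$

Integration over $[0,1-\tau]$ completes the proof. ∎

## 3 Newton's method applied to a sequence of barrier problems

Let $\Phi_0,\Phi_1,\dots$ be arbitrary barriers on $G$. Write $X_k:=(\nabla\Phi_k)^{-1}$ and $\varepsilon_k:=\varepsilon(\Phi_k)$. Level $k$ consists in minimizing $c^Tx+\Phi_k(x)$, so any barrier parameter is part of $\Phi_k$.

Start at the minimizer $x=X_k(-c)$ of level $k$ and take a Newton step for level $k+1$ with step length $\omega>0$. Since $c=-\nabla\Phi_k(x)$, the step ends at

$$N_k(x):=x+\omega\,\nabla^2\Phi_{k+1}(x)^{-1}\big(\nabla\Phi_k(x)-\nabla\Phi_{k+1}(x)\big).$$

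The full step is $\omega=1$. The next lemma converts the condition $N_k(x)\in G$ into an inequality without Hessians.

**Lemma 2** *The mapping $N_k\circ X_{k+1}$ is the gradient of*

$$\Delta(p):=p^TX_{k+1}(p)+\omega\,\Phi_k(X_{k+1}(p))-(1+\omega)\,\Phi_{k+1}(X_{k+1}(p)).$$

*Let $p_0:=\nabla\Phi_{k+1}(0)$. If $N_k\circ X_{k+1}$ maps the segment $[p_0,p]$ into $G$, then $x:=X_{k+1}(p)$ satisfies*

$$\omega\,\Phi_k(x)\le(1+\omega)\,\Phi_{k+1}(x)+\sigma(p)-p^Tx+\sigma(-p_0).\tag{3.1}$$

**Proof:** With $x=X_{k+1}(p)$ and $\nabla\Phi_{k+1}(x)=p$, the chain rule gives

$$\nabla\Delta(p)=x+\nabla^2\Phi_{k+1}(x)^{-1}\big(p+\omega\nabla\Phi_k(x)-(1+\omega)p\big)=N_k(x).$$

Since $X_{k+1}(p_0)=0$, we have $\Delta(p_0)=0$. Integration along the segment yields

$$\Delta(p)\le\sigma(p-p_0)\le\sigma(p)+\sigma(-p_0),$$

which is (3.1). ∎

**Theorem 1** *Let one of the following conditions hold.*

*(A) $N_k(X_k(-c))\in G$ for all $k$ and all $c\in\mathbb R^n$.*

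*(B) $N_k(X_k(-c))\in G$ for all $k$ and all $\|c\|\le1$, and the barriers $\Phi_k$ have a common minimizer.*

*Then*

$$\sum_{k=0}^\infty\Big(1+\frac1\omega\Big)^k\varepsilon_k=\infty.\tag{3.2}$$

*In particular, for full Newton steps $\varepsilon_k=O(\nu^k)$ is impossible with $\nu<1/2$.*

**Proof:** Put $\eta:=\omega/(1+\omega)$ and suppose that $S:=\sum_k\eta^{-k}\varepsilon_k$ is finite. Then $\varepsilon_k=o(\eta^k)$, so there is $k_0\ge1$ with

$$\varepsilon_k<r_0\eta^{k+1}\qquad\forall k\ge k_0.\tag{3.3}$$

In both cases we find $\gamma>0$ such that

$$\eta^{-k}\varepsilon_k\ge\gamma/k\quad\text{for all large }k.\tag{3.4}$$

This contradicts the finiteness of $S$.

First let (A) hold. Every point of $G^0$ has the form $X_k(-c)$, so (3.1) is valid for all $p$. Define

$$W_k(p):=\min_{x\in G^0}\big(\Phi_k(x)+\sigma(p)-p^Tx\big).$$

The minimum is attained at $X_k(p)$. Add $\omega(\sigma(p)-p^Tx)$ to both sides of (3.1) and divide by $1+\omega$. Since $\sigma\ge0$, we obtain

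$$W_{k+1}(p)\ge\eta\,W_k(p)-\sigma(-\nabla\Phi_{k+1}(0)).\tag{3.5}$$

By (3.3) and Lemma 1, summation gives

$$\eta^{-k}W_k(p)\ge\eta^{-k_0}W_{k_0}(p)-r_1S/r_0\qquad\forall k\ge k_0.$$

Furthermore, $W_{k_0}(p)\to\infty$ as $\|p\|\to\infty$. Indeed, on $G_\tau$ the minimized function is at least $\min\Phi_{k_0}+\tau r_0\|p\|$. Outside $G_\tau$ it is at least $\inf_{G^0\setminus G_\tau}\Phi_{k_0}$, which tends to infinity as $\tau\to0$. Hence we can fix $p$ with $\sigma(p)>1$ and

$$W_k(p)\ge2\eta^k\qquad\forall k\ge k_0.$$

Choose $z\in G$ with $p^Tz=\sigma(p)$, and put $\tau_k:=\eta^k/\sigma(p)$. For large $k$ we have $\varepsilon_k<r_0\tau_k$. Insert $x=(1-\tau_k)z$ in the definition of $W_k(p)$. Lemma 1 gives

$$2\eta^k\le\varepsilon_k\ln(1/\tau_k)+\eta^k.$$

Since $\ln(1/\tau_k)=O(k)$, this proves (3.4).

Now let (B) hold, and take the common minimizer as the origin. For $k\ge k_0$ let $\mu_k>0$ be the minimum of $\Phi_k$ on the boundary of $G_{\eta^k}$. The function $\Phi_k$ increases strictly along rays from the origin. Thus $\Phi_k\ge\mu_k$ outside the interior of $G_{\eta^k}$, and $\{\Phi_k\le\mu_k\}\subset G_{\eta^k}$. We claim that

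$$\mu_{k+1}\ge\eta\mu_k\qquad\forall k\ge k_0.\tag{3.6}$$

Put $\tau:=\eta^k$. Let $u\in\partial G_{\eta\tau}$ attain $\mu_{k+1}$, and let $p:=\nabla\Phi_{k+1}(u)\ne0$. The level set $L:=\{\Phi_{k+1}\le\mu_{k+1}\}$ lies in $G_{\eta\tau}$. Every nonzero outer normal of $G_{\eta\tau}$ at $u$ is therefore an outer normal of $L$, and hence a positive multiple of $p$. Consequently,

$$p^Tu=(1-\eta\tau)\sigma(p).$$

The curve $X_{k+1}(\lambda p)$, $0\le\lambda\le1$, joins $0$ to $u$. Along it $\Phi_{k+1}$ has the derivative $\lambda p^TX_{k+1}'(\lambda p)p\ge0$, so the curve stays in $L\subset G_{\eta\tau}$. There $\|\nabla\Phi_k\|<1$ by (3.3) and Lemma 1. By (B), $N_k$ maps the curve into $G$.

Choose $\lambda\in(0,1)$ such that $x:=X_{k+1}(\lambda p)$ satisfies $p^Tx=(1-\tau)\sigma(p)$. Then $x$ is not an interior point of $G_\tau$, and $p^T(u-x)=\tau\sigma(p)/(1+\omega)$. Apply (3.1) at $\lambda p$, with $p_0=0$, and then use convexity:

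$$\begin{aligned}\omega\mu_k\le\omega\Phi_k(x)&\le(1+\omega)\Phi_{k+1}(x)+\lambda\tau\sigma(p)\\&=(1+\omega)\big(\Phi_{k+1}(x)+\nabla\Phi_{k+1}(x)^T(u-x)\big)\le(1+\omega)\mu_{k+1}.\end{aligned}$$

This is (3.6). Lemma 1 also gives $\mu_k\le k\varepsilon_k\ln(1/\eta)$, and (3.4) follows. ∎

When both conditions hold, there is a bound for each single level and each direction.

**Corollary 1** *Let (A) hold, and let the $\Phi_k$ have a common minimizer. Put $E_k(c):=c^TX_k(-c)-\min_{z\in G}c^Tz$. Then for all $k$ and $c$,*

$$\int_0^1E_{k+1}(\lambda c)\,\frac{d\lambda}\lambda\ \ge\ \frac{\omega}{1+\omega}\int_0^1E_k(\lambda c)\,\frac{d\lambda}\lambda.$$

**Proof:** Take the common minimizer as the origin. Then $W_k(0)=0$, and $\frac d{d\lambda}W_k(-\lambda c)=E_k(\lambda c)/\lambda$ for $\lambda>0$. The assertion is (3.5) with $\nabla\Phi_{k+1}(0)=0$. ∎

**Remark 1** The base in (3.2) cannot be lowered. On $G=[-1,1]^n$ take $\Phi_k(x)=-\eta^k\sum_i\ln(1-x_i^2)$. Then

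$$N_k(x)_i=\frac{2x_i}{1+x_i^2}\in(-1,1).$$

The error at the minimizer $x$ is $\eta^k\sum_i2|x_i|/(1+|x_i|)\le n\eta^k$. Thus (A) and (B) hold, and $\varepsilon_k=O(\eta^k)$.

**Remark 2** Restriction to strongly convex objectives does not help. For $c^Tx+\delta\|x\|^2$, the minimizer of a level, its error and the Newton step depend continuously on $\delta\ge0$. Since $G$ is closed, feasibility and error bounds valid for all small $\delta>0$ carry over to $\delta=0$.

**Remark 3** A common minimizer exists for all families $s_k\Phi$ and for even barriers on symmetric bodies. We have not decided whether this assumption can be removed from (B).

## 4 Path-following with the smallest reduction factor

We return to problem (1.1) and to $h\in\mathcal H$. Put $t_i(x,s):=(b_i-a_i^Tx)/s$. The point $x(s)\in G^0$ of the path is the unique solution of $\nabla f(x)+\sum_ih(t_i(x,s))a_i=0$. The Newton step at level $s$ takes $x\in G^0$ to the solution $\tilde x$ of

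$$\nabla f(x)+\nabla^2f(x)(\tilde x-x)+\sum_{i=1}^m\big[h(t_i)+h'(t_i)(\tilde t_i-t_i)\big]a_i=0,\tag{4.1}$$

where $t_i=t_i(x,s)$ and $\tilde t_i=t_i(\tilde x,s)$. Without its stopping test, the algorithm of [1] is as follows.

**One-step path-following algorithm**

*Step 1:* Choose $\nu\in(0,1)$, $\rho>0$, $s_0>0$ and $x_0\in G^0$ with $\|x_0-x(s_0)\|\le\rho s_0$.

*Step 2:* For $k=0,1,\dots$, obtain $x_{k+1}$ from $x_k$ by (4.1) with $s=s_k$, and put $s_{k+1}:=\nu s_k$.

We call $\nu$ *admissible* for $h$ and a given problem if there are $\rho,\bar s,R>0$ such that every run with $s_0\le\bar s$ satisfies

$$x_k\in G^0,\qquad\|x_k-x^*\|\le Rs_k\qquad\forall k.$$

Theorem 3 of [1] provides this for $\nu$ close to one. Given $Y\subset(0,\infty)$, we call $\nu$ *admissible for $(h,Y)$* if it is admissible for every regular problem with $y_i^*\in Y$, $i\in I_0$. The quantity to be determined is

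$$\nu^*(Y):=\inf\{\nu:\ \nu\text{ is admissible for }(h,Y)\text{ with some }h\in\mathcal H\}.$$

For small $s$ the active slacks decouple, as is familiar for the logarithm (cf. [3], [12]). Each of them follows the scalar Newton map

$$T_y(t):=t-\frac{h(t)-y}{h'(t)}=\frac{\hat h(t)-y}{|h'(t)|}.$$

**Lemma 3** *Let (1.1) be regular and $\nu\in(0,1]$. For $i\in I_0$ let $J_i\subset(0,\infty)$ be a compact interval on which $h'<0$, and assume*

$$\nu^{-1}T_{y_i^*}(J_i)\subset\operatorname{int}J_i.\tag{4.2}$$

*Put $S_R(s):=\{x:\|x-x^*\|\le Rs,\ t_i(x,s)\in J_i\ \forall i\in I_0\}$. For each sufficiently large $R$ there is $\bar s>0$ such that, for $s\le\bar s$, the set $S_R(s)$ lies in $G^0$ and the step (4.1) maps it into $S_R(\nu s)$.*

**Proof:** Choose $\delta>0$ with $b_i-a_i^Tx^*\ge2\delta$ for $i\notin I_0$. Fix $R$ and let $x\in S_R(s)$. For small $s$ we have $t_i\ge\delta/s$ for $i\notin I_0$, so $x\in G^0$. Put

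$$\xi:=\frac{\tilde x-x^*}s,\qquad\lambda_i:=\frac{h'(t_i)}s\big(\tilde t_i-T_{y_i^*}(t_i)\big),\quad i\in I_0.$$

For $i\in I_0$ we have $\tilde t_i=-a_i^T\xi$, and the bracket in (4.1) equals $y_i^*+s\lambda_i$. Subtracting (1.2) from (4.1) and dividing by $s$, we obtain

$$C\xi+\sum_{i\in I_0}\lambda_ia_i=q,\qquad a_i^T\xi-\frac{s\lambda_i}{|h'(t_i)|}=-T_{y_i^*}(t_i),\quad i\in I_0,\tag{4.3}$$

where

$$C:=\nabla^2f(x)+\frac1s\sum_{i\notin I_0}|h'(t_i)|\,a_ia_i^T,$$

$$q:=\frac{C(x-x^*)-\nabla f(x)+\nabla f(x^*)}s-\frac1s\sum_{i\notin I_0}h(t_i)a_i.$$

Let $s\to0$. All the following limits are uniform on $S_R(s)$. By assumption 2, $C\to\nabla^2f(x^*)$, so the first term of $q$ tends to zero. By property c), the second term is eventually bounded by a constant independent of $R$. The values $T_{y_i^*}(t_i)$ and $1/|h'(t_i)|$ are bounded on $J_i$.

The matrix of (4.3) tends to the Karush–Kuhn–Tucker matrix at $x^*$. This matrix is nonsingular by strong convexity and linear independence. Hence there is $M$, independent of $R$, with $\|\xi\|\le M$ and $|\lambda_i|\le M$ for all sufficiently small $s$.

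It follows that $\|\tilde x-x^*\|\le Ms$ and $t_i(\tilde x,\nu s)=\nu^{-1}T_{y_i^*}(t_i)+O(s)$ for $i\in I_0$. By (4.2), the assertion holds for $R\ge M/\nu$. ∎

**Lemma 4** *Let $h\in\mathcal H$ and $\nu\in(0,1)$. If $\nu$ is admissible for $(h,Y)$, then*

$$\hat h\big(h^{-1}(y)/\nu\big)\ge y\qquad\forall y\in Y.\tag{4.4}$$

*If (4.4) holds strictly for every $y\in Y$, then $\nu$ is admissible for $(h,Y)$.*

**Proof:** For necessity consider (2.2). Its path satisfies $h(x(s)/s)=y+x(s)$. Hence $x(s)\le sh^{-1}(y)$, and $x(s)/s\to h^{-1}(y)$ as $s\to0$. Start at $x_0=x(s_0)$, so that $x_1=x_0$. By (2.3), applied to $h(\cdot/s_1)$, the condition $x_2>0$ means $\hat h(x(s_0)/(\nu s_0))>y$. Letting $s_0\to0$ gives (4.4).

For sufficiency fix a regular problem and an index $i\in I_0$. Put $y:=y_i^*$ and $t^*:=h^{-1}(y)$. Choose $\beta>t^*/\nu$ with $\hat h(\beta)>y$. By a) and b), $h'<0$ and $T_y>0$ on $(0,\beta]$. Convexity gives $T_y\le t^*$, and clearly $T_y(t)\ge t$ for $t\le t^*$. Take

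$$0<\alpha<\min_{[t^*,\beta]}T_y,\qquad J_i:=[\alpha,\beta].$$

Then $t^*\in\operatorname{int}J_i$ and $T_y(J_i)\subset[\alpha,t^*]$, which implies (4.2).

It remains to locate the starting point. Since $T_y(t)-t^*=o(|t-t^*|)$, a small interval $J_i'\subset\operatorname{int}J_i$ centered at $t^*$ satisfies (4.2) with $\nu=1$. The corresponding set $S'_{R'}(s)$ is compact and convex. For large $R'$ it is nonempty, by linear independence. By Lemma 3 and Brouwer's theorem, for small $s$ it contains a fixed point of the Newton step, and this point is $x(s)$.

Thus, for small $\rho$, large $R$ and small $s_0$, the ball of radius $\rho s_0$ about $x(s_0)$ lies in $S_R(s_0)$. Lemma 3 now gives $x_k\in S_R(s_k)$ for all $k$. ∎

For $h(t)=t^{-p-1}$, $p\ge0$, we have $\hat h=(p+2)h$. The threshold is therefore $(p+2)^{-1/(p+1)}$ for every nonempty $Y$. This is $1/2$ for the logarithm and $1/\sqrt3$ for SUMT.

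To optimize over $h$ we use a comparison argument. It also allows the generating function to change from level to level. Put

$$\nu_\kappa:=(1-1/\kappa)^\kappa,\qquad\kappa>1.$$

This number increases continuously from $0$ to $1/e$.

**Lemma 5** *Let $h_0,h_1,\dots\in\mathcal H_0$ satisfy $\hat h_{k+1}(h_k^{-1}(y))\ge y$ for all $k$ and all $y\in[1,\kappa]$. Then*

$$h_k^{-1}(y)\ge d_k\,(1-y/\kappa)^\kappa\qquad\forall y\in[1,\kappa],\quad\text{where }d_k:=\nu_\kappa^k\,h_0^{-1}(\kappa).$$

**Proof:** The case $k=0$ follows from monotonicity. Assume the assertion for $k$, and define

$$w(u):=\kappa\big(1-(u/d_{k+1})^{1/\kappa}\big),\qquad0<u\le d_{k+1}.$$

For such $u$ the number

$$y:=w(u)-uw'(u)=\kappa-(\kappa-1)(u/d_{k+1})^{1/\kappa}$$

lies in $[1,\kappa)$ and satisfies $u=d_k(1-y/\kappa)^\kappa\le h_k^{-1}(y)$. Since $\hat h_{k+1}$ is nonincreasing, we obtain $\hat h_{k+1}(u)\ge y$.

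By the first identity in (2.1), the function $(h_{k+1}(u)-w(u))/u$ is thus nonincreasing. It is nonnegative at $u=d_{k+1}$, where $w$ vanishes. Hence $h_{k+1}\ge w$ on $(0,d_{k+1}]$, and inversion gives the assertion for $k+1$. ∎

**Theorem 2** *For every $\bar y>0$ and $\kappa>1$,*

$$\nu^*([\bar y,\kappa\bar y])=\Big(1-\frac1\kappa\Big)^{\kappa},\qquad\nu^*([\bar y,\infty))=\frac1e,\qquad\nu^*((0,\bar y])=\nu^*((0,\infty))=\frac12.$$

**Proof:** Multiplying $f$ and $h$ by the same positive constant does not change (4.1). We may therefore take $\bar y=1$.

First let $\nu$ be admissible for $(h,[1,\kappa])$. By (4.4), the functions $h_k(t):=h(t/\nu^k)$ satisfy the hypothesis of Lemma 5. At $y=1$ we get $\nu^kh^{-1}(1)\ge\nu_\kappa^{k+1}h^{-1}(\kappa)$ for all $k$. Hence $\nu\ge\nu_\kappa$. Letting $\kappa\to\infty$ also gives $\nu^*([1,\infty))\ge1/e$.

Conversely, let $\nu_\kappa<\nu<1$. Choose $K>\kappa$ with $\nu_K<\nu$, and put

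$$w(t):=K(1-t^{1/K}),\qquad\alpha:=(1-\kappa/K)^K,\qquad\beta:=\nu_K/\nu.$$

Then $0<\alpha<\beta<1$. Define

$$h(t):=\begin{cases}w(\alpha)+\alpha|w'(\alpha)|\,(\alpha/t-1),&t<\alpha,\\[2pt] w(t),&\alpha\le t\le\beta,\\[2pt] \dfrac{w(\beta)^2}{w(\beta)+|w'(\beta)|(t-\beta)},&t>\beta.\end{cases}\tag{4.5}$$

The three pieces are convex and decreasing, and their values and derivatives match. Moreover, $t^2h'(t)$ converges as $t\to\infty$, and $t^2h''(t)$ is bounded on each interval $[t_0,\infty)$. Thus $h\in\mathcal H$.

For $y\in[1,\kappa]$, both $h^{-1}(y)=(1-y/K)^K$ and $h^{-1}(y)/\nu$ lie in $[\alpha,\beta]$. Hence

$$\hat h\big(h^{-1}(y)/\nu\big)=K-(K-y)(\nu_K/\nu)^{1/K}>y,$$

and $\nu$ is admissible by Lemma 4.

For $Y=[1,\infty)$ and $1/e<\nu<1$, put $w(t):=-\ln t$ and $\beta:=1/(e\nu)$. Let $h=w$ on $(0,\beta]$, and continue it as in the last line of (4.5). Again $h\in\mathcal H$, and $\hat h(h^{-1}(y)/\nu)=1+y+\ln\nu>y$ for all $y\ge1$.

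Finally, the logarithm admits every $\nu>1/2$ for $Y=(0,\infty)$. It remains to exclude that some $\nu<1/2$ is admissible for $(h,(0,1])$. In that case (4.4) and $\hat h\ge0$ would give

$$\hat h(t)\ge h(\nu t)\qquad\forall t\ge t_0:=h^{-1}(1)/\nu.\tag{4.6}$$

Multiply by $t$ and use c). This yields $2\ell\ge\ell/\nu$, so $\ell=0$. Following a standard device for delay inequalities (cf. [7]), put

$$Q(t):=th(t)-2\int_{t/2}^th(u)\,du.$$

By (4.6), $Q'(t)=h(t/2)-\hat h(t)\le0$ for $t\ge t_0$. Since $\ell=0$, we have $Q(\infty)=0$, and hence $Q(t_0)\ge0$. On the other hand, $\hat h(t_0)\ge1$ and property a) show that $h$ is strictly decreasing on $(0,t_0]$. This gives $Q(t_0)<0$, a contradiction. ∎

So far one barrier had to serve many problems. In high dimension a single problem can contain many different multipliers. Consider the regular problem

$$f(x):=\frac12\sum_{i=1}^m\Big(x_i+\frac im\Big)^2\to\min\quad\text{subject to}\quad x\ge0,\tag{4.7}$$

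with solution $x^*=0$. Subscripts of $x$ now denote components. Let $h_0,h_1,\dots\in\mathcal H_0$ be arbitrary; they may be chosen with full knowledge of (4.7). Level $k$ has the objective $F_k(x):=f(x)+\sum_i\varphi_k(x_i)$ with $\varphi_k'=-h_k$. Its minimizer $x^k$ is given by

$$h_k(x_i^k)=x_i^k+i/m,\qquad i=1,\dots,m.\tag{4.8}$$

**Theorem 3** *Let $\theta\in(0,1]$. Suppose that for each $k$ the full Newton step for $F_{k+1}$ is feasible from some point $z^k\ge\theta x^k$. Put $d:=\min\{1/m,\,x_m^0\}$. Then*

$$x_i^k\ge d\,(\theta/e)^k\qquad\text{for }k\le m/8,\quad i\le\lceil m/4\rceil.\tag{4.9}$$

*If the initial barrier is logarithmic, $h_0(t)=s_0/t$ with $0<s_0\le1/m$, then*

$$f(x^k)-f(x^*)\ge\frac1{64}\Big(\frac\theta e\Big)^k\big(f(x^0)-f(x^*)\big)\qquad\text{for }k\le m/8.\tag{4.10}$$

**Proof:** By (4.8), $x_i^k$ decreases with $i$. For $u>0$ let

$$D_k(u):=\frac1m\,\#\{i:x_i^k\ge u\}.$$

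By (2.3), feasibility of the step means $\hat h_{k+1}(z_i^k)\ge i/m$ for all $i$. Property b) then gives $\hat h_{k+1}(u)\ge i/m$ whenever $u\le\theta x_i^k$. Hence $\hat h_{k+1}(u)\ge D_k(u/\theta)$, and (2.1) yields

$$h_{k+1}(u)\ge\int_0^1D_k\Big(\frac u{\theta v}\Big)\,dv.$$

By (4.8), $x_i^{k+1}\ge u$ holds exactly when $i/m\le h_{k+1}(u)-u$. Thus $D_{k+1}(u)\ge\min\{1,\ h_{k+1}(u)-u-1/m\}$. Since $D_k\le1$ and $d\le1/m$, we obtain

$$D_{k+1}(u)\ge\int_0^1D_k\Big(\frac u{\theta v}\Big)\,dv-\frac2m,\qquad0<u\le d.\tag{4.11}$$

Let $U_1,U_2,\dots$ be independent random variables, uniform on $(0,1)$, and put

$$P_k(u):=\Pr\big(d\,\theta^kU_1\cdots U_k\ge u\big).$$

These functions satisfy $P_{k+1}(u)=\int_0^1P_k(u/(\theta v))\,dv$ and vanish for $u>d$. Also $D_0\ge P_0$. Induction with (4.11) therefore gives $D_k\ge P_k-2k/m$ on $(0,\infty)$.

For $k\ge1$ the variable $-\ln(U_1\cdots U_k)$ has a gamma distribution with mean $k$. The median of a gamma distribution is smaller than its mean [2], so $P_k(d(\theta/e)^k)\ge1/2$. For $k\le m/8$ it follows that $D_k(d(\theta/e)^k)\ge1/4$, which proves (4.9).

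If $h_0(t)=s_0/t$, then $x_i^0(x_i^0+i/m)=s_0$. Hence $f(x^0)-f(x^*)\le ms_0$ and $d=x_m^0\ge s_0/2$. By (4.9),

$$f(x^k)-f(x^*)\ge\sum_{i\le\lceil m/4\rceil}\frac im\,x_i^k\ge\frac{ms_0}{64}\Big(\frac\theta e\Big)^k,$$

and (4.10) follows. ∎

**Remark 4** Steps started on the path correspond to $\theta=1$. Some restriction on $k$ in (4.9) is then necessary. The multipliers of (4.7) lie in $[1/m,1]$, so Theorem 2 supplies a barrier with an admissible factor $\nu<1/e$.

**Remark 5** No positive lower bound on $\nu$ holds for the penalty functions of [1]. Take $h(t)=\ln(1+e^{-t})$ on $\mathbb R$, and replace $G^0$ by $\mathbb R^n$. Lemma 3 remains valid for compact intervals $J_i\subset\mathbb R$, with the same proof. Here $T_y\le h^{-1}(y)$ and $T_y(t)\to-y$ as $t\to-\infty$, so $T_y$ is bounded on every half-line $(-\infty,\beta]$. For any $\nu\in(0,1)$, condition (4.2) therefore holds on $[\alpha,\beta]$ if $\beta>|h^{-1}(y)|/\nu$ and $\alpha$ is sufficiently negative. The starting point is located as in Lemma 4. Thus every $\nu\in(0,1)$ is admissible for this penalty on all regular problems.
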